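\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\Var}{\mathrm{Var}}
\allowdisplaybreaks

\begin{document}
\title{The Cost-Delay Tradeoff of Network Resource Allocation Averaged over the Load}
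\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The backlog needed to run a stochastic network within $\mu$ of its minimum cost is about $1/\sqrt{\mu}$ in smooth models, and polylogarithmic in $1/\mu$ in nondegenerate finite ones. Both statements concern one fixed arrival rate. This paper shows that the two orders coincide when a backlog budget $Q$ must be met at each rate in an open range, and the cost gap is averaged over that range. Suppose that states are bounded and i.i.d., and that arrivals are independent of costs and have nonsingular covariance. Then the best average gap is $\Theta(1/Q^2)$ in every network whose minimum cost is not locally affine on the range. No convexity or growth condition is needed, and a dual gradient scheme that learns its own feedback gains attains this order without knowing the statistics. For a single node whose arrival variance is continuous in the rate, the coefficient of $1/Q^2$ lies between $(2\pi^2-3)/72\approx0.232$ and an Airy constant $\approx0.947$, times an explicit curvature integral. Finite models attain the first constant and smooth models the second. At equal curvature integral, discreteness thus saves a factor of less than $2.02$ in delay.
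\end{abstract}

\section{Introduction}

Cloud, wireless and power networks lower their operating cost by holding work in queues until it is cheap to serve. The stochastic dual gradient (SDG) method, which descends from backpressure \cite{tassiulas}, does so without statistical knowledge. It attains a cost gap $\cO(\mu)$ with backlog $\cO(1/\mu)$ \cite{neelybook}. The learn-and-adapt (LA-)SDG method of Chen, Ling and Giannakis \cite{chen} adds a learnt multiplier to the queue-based price. Its analysis gives backlog $\cO(\log^2(\mu)/\sqrt\mu)$ when the dual function has quadratic growth.

How much further the backlog can be reduced appears to depend on the model. For strictly convex power costs, Berry and Gallager proved an $\Omega(1/\sqrt\mu)$ bound \cite{berry}. Neely extended it to several queues, and matched it up to a logarithm where the minimum cost is twice differentiable \cite{neely07}. Nondegenerate polyhedral models, by contrast, admit polylogarithmic backlog \cite{neely07,huang11,huang14}. For monotone policies in a single queue, a third order $1/\mu$ arises at corners of a piecewise linear cost \cite{vineeth}. Recently, Qu and Varma \cite{qu}, sharpening \cite{kim}, established the exact orders $1/\sqrt\mu$ and $\log(1/\mu)$ for a Markovian queue with controlled arrivals. The contrast is also noted in \cite[Sec.~V]{chen}, where the better tradeoff of \cite{huang14} is set against that paper's discrete state and action sets.

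All these results fix the arrival rate, or \emph{load}, and then let $\mu\to0$. An operator, however, promises a delay before knowing the load, and pays the cost for whichever load occurs. This suggests the following question: \textit{How far can the tradeoff of LA-SDG be improved, by any policy and in any model, when the cost is averaged over the load?} The answer is that the logarithms can be removed but the square root cannot, even in a finite model. We are not aware of an earlier result on the averaged tradeoff. Our contributions are as follows.

\begin{enumerate}
\item[c1)] Under Assumptions 1--4 below, the least average gap at backlog $Q$ is asymptotically $Q^{-2}$ times the averaged Laplacian of the minimum cost. This holds up to factors that depend only on the number of nodes and on bounds for the traffic (Theorem \ref{th.net}).
\item[c2)] For a single node with continuous arrival variance, we find the best possible constants in this law. We also find the exact limit whenever the curvature has no singular continuous part (Theorem \ref{th.one}). The upper constants are attained by policies that know the statistics.
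\item[c3)] A variant of LA-SDG with one Lagrangian minimization per slot attains the order in c1) without statistical knowledge. It also attains the tradeoff $[\mu,1/\sqrt\mu]$ at almost every load. The word ``almost'' is necessary: an instance satisfying Assumptions 1--4 of \cite{chen} requires backlog $\Theta(\mu^{-2/3})$ (Proposition \ref{prop.ex}).
\end{enumerate}

\emph{Notation}. $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms, and $\be_i$ is the $i$th unit vector. Superscripts index entries, and $[\,\cdot\,]^+$ is the entry-wise positive part. The constant $C$ may change from line to line.

\section{Resource Allocation over a Range of Loads}

This section states the model and the performance criterion, and then illustrates the effect of averaging.

\subsection{Model and criterion}

As in \cite{chen}, a network of $I$ nodes observes a state $\mathbf{s}_t=(\bm\phi_t,\bc_t)$ in slot $t$. It then selects $\bx_t\in\cX$ and pays $\Psi_t(\bx_t):=\Psi(\bx_t;\bm\phi_t)$. Its queues obey
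\begin{equation}
\bq_{t+1}=[\bq_t+\bA\bx_t+\bc_t]^+,\qquad \bq_1=\mathbf 0.
\end{equation}
The matrix $\bA$ may be a node-incidence matrix or any other. The law of the arrivals $\bc_t$ is indexed by its mean $\ba$, the load, which ranges over an open set $\cU\subset\mathbb R^I$. The instantaneous and ensemble dual functions are
\begin{equation}\label{eq.dual}
\cD_t(\bl):=\min_{\bx\in\cX}\ \Psi_t(\bx)+\bl^\top(\bA\bx+\bc_t),\qquad \cD(\bl):=\E[\cD_t(\bl)].
\end{equation}
The minimum cost subject to stability alone is \cite{neelybook}
\begin{equation}\label{eq.F}
F(\ba):=\inf\big\{\E[\Psi_t(\bm\chi)]:\ \E[\bA\bm\chi]+\ba\le\mathbf 0\big\}
\end{equation}
where $\bm\chi\in\cX$ is a randomized function of $\bm\phi_t$. The function $F$ is convex and nondecreasing, and its subgradients are the optimal multipliers.

A causal, possibly randomized policy \emph{meets the budget} $Q$ if $\limsup_T\frac1T\sum_{t\le T}\E\|\bq_t\|_1\le Q$. Its \emph{gap} is $\limsup_T\frac1T\sum_{t\le T}\E[\Psi_t(\bx_t)]-F(\ba)$. Let $G_Q(\ba)$ be the infimum of the gap over all policies that meet the budget, including those that know $\ba$ and all distributions. For a continuous probability density $w$ with compact support in $\cU$, we study\footnote{If an integrand is not measurable, the upper Lebesgue integral is meant. Fatou's lemma remains valid for it, and all our other estimates are by measurable functions.}
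\begin{equation}
\bar G_Q:=\int G_Q(\ba)\,w(\ba)\,d\ba .
\end{equation}
Only the cost is averaged. The budget must hold at each load.

\subsection{Motivating setup}

The following picture is informal. Take one server with speeds $\cX=\{0,1,2\}$ and cost $[x-1]^+$, so that $F(a)=[a-1]^+$. At a fixed load $a\ne1$, the gap decays exponentially in $Q$. If $|a-1|$ is of order $1/Q$, the queue served at unit speed is a nearly driftless random walk. Keeping it within the budget then costs order $1/Q$. A gap of order $1/Q$ on a window of width $1/Q$ gives an average of order $1/Q^2$, which is what a smooth cost gives at every load. We will see that each unit of curvature of $F$ costs about the same, whether it is concentrated at a corner or spread out.

\section{Learning the Feedback Gains}

LA-SDG uses a price of the form ``learnt offset plus $\mu\bq_t$,'' with a fixed gain $\mu$. The appropriate gain, however, depends on the curvature of $F$ near the load, which is unknown and may be infinite. We therefore prescribe the \emph{drift} of each queue, and learn a price that produces it. With $M$ bounding $\|\bA\bx+\bc_t\|$, set
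\begin{equation}
K:=\frac{Q}{2I},\qquad L:=K^{1/6},\qquad \beta:=16M^2,\qquad \Lambda:=K^4
\end{equation}
and define a target excess service rate and three features by
\begin{equation}
b(p):=\beta\Big(\frac1K-\frac1{p+L}\Big),\qquad \mathbf f(p):=\big[1,\ p,\ (p+L)^{-2}\big]^\top .
\end{equation}

\begin{algorithm}[h]
\caption{SDG with learnt gains}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} virtual queues $p_1^i=0$ and weights $\bm\alpha_1^i=\mathbf 0\in\mathbb R^3$ at every node $i$.
\For{$t=1,2,\dots$}
\State Set the prices $\gamma_t^i=\mathbf f(p_t^i)^\top\bm\alpha_t^i$.
\State Observe $\mathbf s_t$, and apply a minimizer $\bx_t$ of \eqref{eq.dual} at $\bl=\bm\gamma_t$.
\State Set $\zeta_t^i=(\bA\bx_t+\bc_t)^i+M\mathbf 1\{\gamma_t^i<0\}$ and $p_{t+1}^i=[p_t^i+\zeta_t^i]^+$.
\State Set $\mathbf d_t^i=(\zeta_t^i+b(p_t^i))\,\mathbf f(p_t^i)$ and $\eta_t^i=\Lambda(1+\sum_{\tau\le t}\|\mathbf d_\tau^i\|^2)^{-1/2}$.
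\State Let $\bm\alpha_{t+1}^i$ be the projection of $\bm\alpha_t^i+\eta_t^i\mathbf d_t^i$ onto $[-\Lambda,\Lambda]^3$.
\EndFor
\end{algorithmic}
\end{algorithm}

The three weights are an offset, a gain, and the strength of a barrier that keeps the virtual queue from emptying. All steps other than line 4 are local, and line 4 decomposes across nodes whenever the SDG step does.

\begin{remark}
Several ingredients are borrowed. Steering the drift and comparing with a rule for a perturbed load come from \cite{neely07}. A repulsive drift of order $1/p$ removes a logarithm in \cite{qu}. The weight update is online gradient ascent \cite{zinkevich} with an adaptive stepsize \cite{duchi}.
\end{remark}

\section{Limits of the Averaged Tradeoff}

The analysis uses four assumptions, each imposed for all $\ba\in\cU$.

\begin{assumption}
The states are i.i.d., $\bm\phi_t$ is independent of $\bc_t$, and the law of $\bm\phi_t$ does not depend on $\ba$.
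\end{assumption}
\begin{assumption}
$\cX$ is compact, and $\Psi$ is continuous in $\bx$ and measurable in $\bm\phi$. Moreover, $|\Psi|\le\bar\Psi$ and $\|\bA\bx+\bc_t\|\le M$ on $\cX$.
\end{assumption}
\begin{assumption}
Problem \eqref{eq.F} is feasible.
\end{assumption}
\begin{assumption}
The covariance matrix of $\bc_t$ has smallest eigenvalue at least $\sigma_0^2>0$.
\end{assumption}

Assumption 2 covers finite action sets and nonconvex costs. Because $\cU$ is open, Assumption 3 amounts to Slater's condition. Assumption 4 requires random exogenous arrivals at every node.

\subsection{General networks}

Since $F$ is convex, its distributional derivatives $\partial_{ii}F$ are nonnegative Radon measures on $\cU$ \cite[Sec.~6.3]{evans}. Define the \emph{curvature measure} and its finite-difference version by
\begin{equation}
\nu:=\sum_i\partial_{ii}F,\qquad \omega(\ba,r):=\sum_i\big[F(\ba+r\be_i)+F(\ba-r\be_i)-2F(\ba)\big].
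\end{equation}
The first two lemmas bound the gap at a given load by the curvature at scale $1/Q$.

\begin{lemma}\label{lem.low}
Let Assumptions 1--4 hold, and set $h:=\sigma_0^2/(32Q+16M)$. If $\ba$ and all $\ba\pm h\be_i$ lie in $\cU$, then $G_Q(\ba)\ge\omega(\ba,h)/I$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{lemma}\label{lem.up}
Let Assumptions 1--3 hold, and set $\bar h:=128I^2M^2/Q$. For large $Q$, uniformly over $\ba$ in a compact subset of $\cU$, Algorithm \ref{alg} meets the budget $Q$ and has gap
\begin{equation}\label{eq.up}
\hat G_Q(\ba)\le\sum_{j\ge0:\ 2^j\le K^{5/6}}8^{1-j}\,\omega(\ba,2^j\bar h)+\cO(Q^{-5/2}).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

At a single load these bounds can have many different orders. After integration over the load, only one order remains.

\begin{theorem}\label{th.net}
Under Assumptions 1--4,
\begin{equation}
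\frac{\sigma_0^4}{2^{10}I}\int w\,d\nu\ \le\ \liminf_{Q\to\infty}Q^2\bar G_Q\ \le\ \limsup_{Q\to\infty}Q^2\!\int\hat G_Q\,w\,d\ba\ \le\ 2^{18}I^4M^4\int w\,d\nu .
\end{equation}
In particular, $\bar G_Q=\Theta(Q^{-2})$ unless $F$ is locally affine on $\{w>0\}$. In addition, $\hat G_Q(\ba)=\cO(Q^{-2})$ for almost every $\ba\in\cU$.
\end{theorem}
\begin{proof}
A second difference is the convolution of the second derivative with a triangular kernel. Hence, as $r\to0$,
\[
\frac1{r^2}\int\omega(\ba,r)w(\ba)\,d\ba=\sum_i\int\!\!\int_{-1}^1(1-|s|)\,w(\ba+sr\be_i)\,ds\ \partial_{ii}F(d\ba)\ \longrightarrow\ \int w\,d\nu .
\]
Integrate the two lemmas against $w$. All radii in \eqref{eq.up} are $\cO(Q^{-1/6})$, and $\sum_j8^{1-j}4^j=16$, which gives the bounds. If $\int w\,d\nu=0$, the positive semidefinite Hessian measure has zero trace on $\{w>0\}$, so it vanishes there.

By Alexandrov's theorem, a convex function has a second-order expansion almost everywhere \cite[Sec.~6.4]{evans}. At such a load $\omega(\ba,r)=\cO(r^2)$, and \eqref{eq.up} gives the last claim.
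\end{proof}

Thus the logarithmic tradeoffs of finite models cannot hold uniformly, or even on average, over a connected open range of loads on which the optimal multiplier changes.

\subsection{Sharp constants for a single node}

The constants in Theorem \ref{th.net} are crude, so they do not tell how much discreteness saves. For $I=1$, with any number of outgoing links, this can be determined exactly.

Call $u=-\bA\bx$ the service. Let $u_\lambda(\bm\phi_t)$ be the largest service among the minimizers in \eqref{eq.dual}, and let $m(\lambda):=\E[u_\lambda]$. The measure $\nu=F''$ is carried by the loads $a=m(\lambda)$, $\lambda>0$. At such a load, the queue increments under the optimal rule have variance
\begin{equation}\label{eq.sigma}
\sigma^2(a):=\Var(c_t)+\Var(u_\lambda(\bm\phi_t)).
\end{equation}
Define the \emph{curvature integral}
\begin{equation}
\cS:=\int w\,\sigma^4\,d\nu=\cS_{\rm ac}+\cS_{\rm sc}+\cS_{\rm at}
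\end{equation}
where the three terms come from the absolutely continuous, singular continuous and atomic parts of $\nu$. With $-\xi=-2.3381\ldots$ the largest zero of the Airy function $\Ai$, let
\begin{equation}
\kappa_0:=\frac{2\pi^2-3}{72}=0.2324\ldots,\qquad \kappa_1:=\frac{2\xi^3}{27}=0.9468\ldots
\end{equation}

\begin{theorem}\label{th.one}
Let $I=1$, let Assumptions 1--4 hold, and let $\Var(c_t)$ be continuous in $a$. Then
\begin{subequations}
\begin{align}
\liminf_{Q\to\infty}Q^2\bar G_Q&\ge\kappa_1\cS_{\rm ac}+\kappa_0\cS_{\rm sc}+\kappa_0\cS_{\rm at}\label{eq.onelow}\\
\limsup_{Q\to\infty}Q^2\bar G_Q&\le\kappa_1\cS_{\rm ac}+\kappa_1\cS_{\rm sc}+\kappa_0\cS_{\rm at}.\label{eq.oneup}
\end{align}
\end{subequations}
In particular, $Q^2\bar G_Q\to\kappa_0\cS$ if $\cX$ and the support of $\bm\phi_t$ are finite. If $F'$ is locally absolutely continuous, then $Q^2\bar G_Q\to\kappa_1\cS$.
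\end{theorem}
\begin{proof}
See Appendices C--E.
\end{proof}

When $\cS>0$, the backlog needed for an average gap $\mu$ is therefore asymptotically between $\sqrt{\kappa_0\cS/\mu}$ and $\sqrt{\kappa_1\cS/\mu}$. Among systems with a given $\cS$, finite ones are the easiest and smooth ones the hardest. The two differ by the factor $\sqrt{\kappa_1/\kappa_0}=2.018\ldots$

\begin{remark}
The two extremal queue distributions are classical. One is the truncated exponential law of Brownian motion between two barriers \cite{harrison}. The other is the squared Airy ground state of a linear potential \cite{vallee}. Diffusion drift control for the smooth case appears in \cite{kim}. What is added here is the decomposition of an arbitrary cost into one barrier problem per price, and the integration of these problems over the load.
\end{remark}

\section{Examples}

The first example shows that exceptional loads occur even for strongly convex costs with a unique multiplier. Gaps in the support of a distribution are known to have a similar effect in multisecretary problems \cite{besbes}.

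\begin{proposition}\label{prop.ex}
Let $I=1$, $\bA=-1$, $\cX=[0,2]$ and $\Psi(x;\phi)=\phi x+x^2/2$. Let $\phi_t$ be uniform on $[0,1]\cup[3,4]$, and let $c_t$ be independent of it and uniform on $[a-\frac12,a+\frac12]$, with $\cU=(\frac34,\frac54)$. Then $G_Q(1)=\Theta(Q^{-3/2})$.
\end{proposition}
\begin{proof}
Here $u_\lambda=\min\{[\lambda-\phi]^+,2\}$, so $m(3\pm\eta)=1\pm\eta^2/4$ for $0\le\eta\le1$. Since $F'$ is the inverse of $m$, we get $F'(1\pm r)=3\pm2\sqrt r$ and $\omega(1,r)=\frac83r^{3/2}$. Apply Lemmas \ref{lem.low} and \ref{lem.up}.
\end{proof}

At $a=1$ this instance satisfies Assumptions 1--4 of \cite{chen}, yet every policy with gap $\cO(\mu)$ has backlog $\Omega(\mu^{-2/3})$. Its dual function obeys $\cD(3)-\cD(3+\eta)=|\eta|^3/12$ for $|\eta|\le1$. Hence the quadratic growth asserted in \cite[Lemma 2]{chen} must be read as an additional hypothesis for the tradeoff proved there.

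For the second example, take $\bA=-1$, $\cX=[0,1]$, Bernoulli arrivals with $a\in(\frac14,\frac34)$, and a deterministic cost $f$ that is continuous, convex and nondecreasing. Then $F=f$ on $\cU$ and $\cS=\int w(a)a^2(1-a)^2f''(da)$. For $f(x)=x^2$, the limit in Theorem \ref{th.one} is $\kappa_1\cS$. If this server is restricted to the speeds $0,1/n,\dots,1$, and the gap is measured from the restricted optimum, the limit is $\kappa_0\cS_n$ with $\cS_n\to\cS$. A single cost function can also exhibit both constants.

\begin{proposition}
In the second example, there is a cost $f$ with $\cS>0$, $\liminf Q^2\bar G_Q=\kappa_0\cS$ and $\limsup Q^2\bar G_Q=\kappa_1\cS$.
\end{proposition}
\begin{proof}
The permitted costs form a complete metric space under the supremum norm. On this space $\bar G_Q$ is $2$-Lipschitz. Also $\cS$ is continuous, since uniform convergence of convex functions implies vague convergence of their second derivatives.

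Hence the set of $f$ such that $Q^2\bar G_Q<\kappa_0\cS+1/n$ for some $Q>n$ is open. It is dense, because by Theorem \ref{th.one} it contains all piecewise linear $f$. Likewise, the set on which $Q^2\bar G_Q>\kappa_1\cS-1/n$ for some $Q>n$ is open and contains all smooth $f$. The set $\{\cS>0\}$ is open and dense too. By Baire's theorem, some $f$ lies in all these sets, and Theorem \ref{th.one} gives the opposite inequalities.
\end{proof}

\section{Concluding Remarks}

Under Assumptions 1--4, the square-root tradeoff associated with LA-SDG holds, on average over the load, in every network with nonzero curvature. Its logarithmic factors can be removed without knowledge of the statistics, and its exponent cannot be improved. For a single node, the structure of the model affects the delay only through the curvature integral and a factor below $2.02$. All results concern long-run averages, and no convergence time is claimed for Algorithm \ref{alg}. Sharp constants for several nodes, and nodes without exogenous arrivals, are left for future work.

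\appendix

We first fix some tools. Write $\av X$ for the limit of $\frac1T\sum_{t\le T}\E[X_t]$ along a free ultrafilter. This operation is monotone, and linear on sequences with bounded averages. All estimates below hold uniformly in the ultrafilter, so they apply to both the limit inferior and the limit superior.

A nonnegative sequence with $q_1=0$ and increments at most $N$ satisfies
\begin{equation}\label{eq.peak}
q_T^2\le2N\textstyle\sum_{t\le T}q_t .
\end{equation}
Under a finite budget, therefore, $\E\|\bq_T\|=\cO(\sqrt T)$, and $\av{V(\bq_{t+1})-V(\bq_t)}=0$ for every Lipschitz $V$.

Let $\mathbf z_t:=\bq_{t+1}-\bq_t\ge\bA\bx_t+\bc_t$. For $\bl\ge\mathbf 0$, we then have
\begin{equation}\label{eq.R}
R_t(\bl):=\Psi_t(\bx_t)+\bl^\top\mathbf z_t-\cD_t(\bl)\ge0,\qquad \av{R(\bl)}=\av\Psi-\cD(\bl).
\end{equation}
Strong duality for \eqref{eq.F} at a load $\ba'\in\cU$ shows that the dual function at load $\ba$ satisfies
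\begin{equation}\label{eq.sd}
\cD(\bl)=F(\ba')+\bl^\top(\ba-\ba')\qquad\text{for }\bl\in\partial F(\ba').
\end{equation}
In particular, gaps are nonnegative.

Finally, let $W_t$ be a linear function of $\bq_t$, and suppose $W_{t+1}\ge W_t+\zeta_t-P_t$ with $P_t\ge0$. If $0\le V'\le1$, then $V(W_{t+1})\ge V(W_t+\zeta_t)-P_t$, and so
\begin{equation}\label{eq.push}
\av P\ge\av{V(W+\zeta)-V(W)}.
\end{equation}

\subsection{Proof of Lemma \ref{lem.low}}

Fix $i$ and a policy that meets the budget. Choose $\bl_\pm\in\partial F(\ba\pm h\be_i)$, and set $\bv:=\bl_+-\bl_-$. Convexity along $\be_i$ and \eqref{eq.sd} give
\begin{equation}\label{eq.two}
F(\ba+h\be_i)+F(\ba-h\be_i)-2F(\ba)\le hv^i,\qquad \cD(\bl_\pm)\ge F(\ba)-hv^i .
\end{equation}
It suffices to show that the gap is at least $hv^i$, and then to average over $i$. We may assume $\bv\ne\mathbf 0$.

Set $W_t:=\bv^\top\bq_t$ and $\zeta_t:=\cD_t(\bl_+)-\cD_t(\bl_-)$. By \eqref{eq.R},
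\[
W_{t+1}=W_t+\zeta_t+R_t(\bl_+)-R_t(\bl_-).
\]
The variable $\zeta_t$ is independent of $\bq_t$, and $|\zeta_t|\le M\|\bv\|$. It equals $\bv^\top\bc_t$ plus a function of $\bm\phi_t$, so $\E[\zeta_t^2]\ge\sigma_0^2\|\bv\|^2$.

Let $B:=(2Q+M)\|\bv\|$. Let $V'$ rise linearly from $0$ to $1$ on $[-B,B]$, and be constant on either side. Then
\[
V(W_t+\zeta_t)-V(W_t)\ge V'(W_t)\zeta_t+\frac{\zeta_t^2}{4B}\,\mathbf 1\{\|\bq_t\|_1\le2Q\}.
\]
By Markov's inequality, the indicator has average at least $1/2$. Applying \eqref{eq.push} with $P_t=R_t(\bl_-)$ yields
\[
\av\Psi-\cD(\bl_-)\ge\min\{0,\ \cD(\bl_+)-\cD(\bl_-)\}+2h\|\bv\|.
\]
With \eqref{eq.two}, this gives $\av\Psi-F(\ba)\ge2h\|\bv\|-hv^i\ge hv^i$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem.up}}

Write $b_t^i:=b(p_t^i)$ and $e_t^i:=\zeta_t^i+b_t^i$. We have $|\zeta_t^i|\le2M$, and $\bq_t\le\bp_t$ by induction. For large $Q$, $|b_t^i|\le\beta/L$ and hence $\ba+\bb_t\in\cU$.

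\textbf{Comparison with a perturbed load:} Let $\bm\chi$ be feasible in \eqref{eq.F} at load $\ba+\bb_t$. Its slack $\mathbf r:=-\E[\bA\bm\chi]-\ba-\bb_t$ lies in $[0,M]^I$. Lines 4--5 minimize $\Psi_t(\bx)+\bm\gamma_t^\top(\bA\bx+\mathbf r)$ over $\cX\times[0,M]^I$. Since $\bm\gamma_t$ and $\bb_t$ are determined by the past,
\begin{equation}\label{eq.comp}
\E\Big[\Psi_t(\bx_t)+\sum_i\gamma_t^ie_t^i\ \Big|\ \mathbf s_1,\dots,\mathbf s_{t-1}\Big]\le F(\ba+\bb_t).
\end{equation}

\textbf{Regret of the weights:} Fix $\bm\alpha^i\in[-\Lambda,\Lambda]^3$. Expanding $\|\bm\alpha_{t+1}^i-\bm\alpha^i\|^2$ and summing over $t$ gives
\[
\sum_{t\le T}(\bm\alpha^i-\bm\alpha_t^i)^\top\mathbf d_t^i\le\frac{12\Lambda^2}{2\eta_T^i}+\frac12\sum_{t\le T}\eta_t^i\|\mathbf d_t^i\|^2\le7\Lambda\Big(1+\sum_{t\le T}\|\mathbf d_t^i\|^2\Big)^{1/2}.
\]
Let $Y_T:=\sum_{t\le T}(1+\|\bp_t\|_1)$. By $\|\mathbf d_t^i\|\le C(1+p_t^i)$ and \eqref{eq.peak}, the right side is at most $C_QY_T^{3/4}$, where $C_Q$ does not depend on $T$. Since $\gamma_t^ie_t^i=(\bm\alpha_t^i)^\top\mathbf d_t^i$, \eqref{eq.comp} and Jensen's inequality imply
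\begin{equation}\label{eq.master}
\sum_{t\le T}\E\Big[\Psi_t(\bx_t)+\sum_i(\bm\alpha^i)^\top\mathbf d_t^i\Big]\le\sum_{t\le T}\E[F(\ba+\bb_t)]+IC_Q(\E Y_T)^{3/4}.
\end{equation}

\textbf{Backlog:} Drop the node index. Summing $p_{t+1}^2\le p_t^2+2p_t\zeta_t+4M^2$, and using $p\,b(p)\ge\beta p/K-\beta$, we obtain
\begin{equation}\label{eq.pe}
\sum_{t\le T}p_te_t\ge\frac\beta K\sum_{t\le T}p_t-\frac98\beta T .
\end{equation}
Take all $\bm\alpha^i=[0,\Lambda,0]^\top$ in \eqref{eq.master}. Then \eqref{eq.pe} forces $\E Y_T=\cO(T)$, so the last term of \eqref{eq.master} is $o(T)$.

Next take all weights zero, and then a single weight equal to $\pm\Lambda$. These choices give
\begin{equation}\label{eq.mom}
\av\Psi\le\av{F(\ba+\bb)},\qquad |\av e|,\ |\av{pe}|,\ |\av{e/(p+L)^2}|\le2\bar\Psi/K^4 .
\end{equation}
By \eqref{eq.pe} and \eqref{eq.mom}, $\av p\le2K$ for large $Q$. The budget is therefore met.

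\textbf{Barrier:} Let $y_t:=p_t+L$. Once $L\ge4M$,
\[
\frac1{y_{t+1}}\le\frac1{y_t+\zeta_t}\le\frac1{y_t}-\frac{\zeta_t}{y_t^2}+\frac{8M^2}{y_t^3}
\]
so that $\av{\zeta/y^2}\le\frac\beta2\av{y^{-3}}$. Substitute $\zeta=e+\beta/y-\beta/K$, and use \eqref{eq.mom} and H\"older's inequality. For large $Q$, the number $Z:=K^3\av{y^{-3}}$ then satisfies $Z\le2Z^{2/3}+1$, whence $Z\le27$.

This has two consequences. First, Minkowski's inequality gives
\begin{equation}\label{eq.b3}
\av{\|\bb\|_1^3}^{1/3}\le4I\beta/K=\bar h .
\end{equation}
Second, $p_{t+1}-p_t=\zeta_t$ unless $p_t<2M$. Hence $|\av\zeta|\le2M(L+2M)^3\av{y^{-3}}$, and so $\av b=\av e-\av\zeta=\cO(Q^{-5/2})$.

\textbf{Cost:} Take $\bl\in\partial F(\ba)$, which is bounded on compact sets. The function $\bb\mapsto F(\ba+\bb)-F(\ba)-\bl^\top\bb$ is convex and nonnegative. Its maximum on $\{\|\bb\|_1\le r\}$ is attained at a vertex, and is thus at most $\omega(\ba,r)$. By \eqref{eq.mom}, the gap is at most $\av{\omega(\ba,\|\bb\|_1)}+\cO(Q^{-5/2})$.

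By \eqref{eq.b3}, the event $\|\bb_t\|_1>2^{j-1}\bar h$ has frequency at most $8^{1-j}$. Also $\|\bb_t\|_1\le I\beta/L=K^{5/6}\bar h/4$. Summing over dyadic ranges gives \eqref{eq.up}. \hfill$\square$

\subsection{Supporting facts for a single node}

\textbf{Decomposition over prices:} Let $u_t:=-\bA\bx_t$. The concave function $\cD_t$ has right derivative $c_t-u_\lambda(\bm\phi_t)$. Thus $u_\lambda$ is nondecreasing and right-continuous in $\lambda$, and its left limit $u_{\lambda-}$ is the smallest optimal service. Maximize over $\lambda\ge0$ in $\Psi_t(\bx_t)\ge\cD_t(\lambda)-\lambda(c_t-u_t)$, and use $F(a)=\max_{\lambda\ge0}\cD(\lambda)$. This gives
\begin{equation}\label{eq.layer}
\Psi_t(\bx_t)\ge\cD_t(0)+\int_0^\infty[u_t-u_\lambda(\bm\phi_t)]^+d\lambda,\qquad F(a)=\cD(0)+\int_0^\infty[a-m(\lambda)]^+d\lambda .
\end{equation}
So on $\cU$, the measure $\nu$ is the image under $m$ of Lebesgue measure on $(0,\infty)$. In a finite model $m$ takes finitely many values, and $\nu$ is atomic.

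\textbf{A monotone family of optimal rules:} For each $a\in\cU$ we define a rule with cost $F(a)$, together with a nominal service $u^{(a)}$ that has mean $a$ and never exceeds the actual service.
\begin{itemize}
\item If $a>m(0)$, take the least $\lambda$ with $m(\lambda)\ge a$. Choose between the minimizers with services $u_\lambda$ and $u_{\lambda-}$, using the former when an independent uniform variable is below a threshold. Set the threshold so that the resulting service $u^{(a)}$ has mean $a$.
\item If $a\le m(0)$, use the minimizer with service $u_0$, and put $u^{(a)}:=u_0-m(0)+a$.
\end{itemize}
With a common uniform variable, $u^{(a)}$ is nondecreasing in $a$. Hence $\E|u^{(a)}-u^{(a')}|=|a-a'|$, and $u^{(m(\lambda))}=u_\lambda$ almost surely. It follows that $\sigma^2(a):=\Var(c_t)+\Var(u^{(a)})$ extends \eqref{eq.sigma} to a bounded continuous function on $\cU$, with $\sigma\ge\sigma_0$.

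\textbf{The barrier function:} For $\delta>-1$, let $\rho_\delta$ be the density proportional to $e^{\delta y}$ on $[0,L_\delta]$, where $L_\delta$ is chosen to make its mean one. Set $k(\delta):=\rho_\delta(L_\delta)-[\delta]^+$. For $\delta\le-1$, set $L_\delta:=\infty$ and $k(\delta):=0$.

\begin{lemma}\label{lem.k}
The function $k$ is positive and continuous on $(-1,\infty)$, and $\int k=4\kappa_0$.
\end{lemma}
\begin{proof}
Put $2s=\delta L_\delta$. The mean is one exactly when $\delta=\delta(s):=s+s\coth s-1$, an increasing bijection from $\mathbb R$ to $(-1,\infty)$. Moreover $k=|\delta|/(e^{2|s|}-1)$, with value $1/2$ at $s=0$. Pairing $s$ with $-s$ and integrating by parts,
\[
\int k=\int_0^\infty\frac{d[\delta(s)^2+\delta(-s)^2]}{2(e^{2s}-1)}=\frac12\int_0^\infty\frac{s^2+(s\coth s-1)^2}{\sinh^2s}\,ds .
\]
The last integrand equals
\[
\frac{4s^2}{3\sinh^2s}+\frac{d}{ds}\Big[\frac{2s-s^2\coth s}{3\sinh^2s}-\frac{\coth s}3\Big].
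\]
The bracket tends to $0$ at zero and to $-1/3$ at infinity. Since $\int_0^\infty s^2/\sinh^2s\,ds=\pi^2/6$, we get $\int k=\pi^2/9-1/6$.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{th.one}}

\textbf{Every unit of curvature costs at least $\kappa_0$:} By \eqref{eq.layer} and Fatou's lemma, it suffices to bound
\[
\Gamma(\lambda):=\av{[u-u_\lambda]^+}-[a-m(\lambda)]^+
\]
from below and integrate the bound over $\lambda$. A finite budget implies $\av u\ge a$, so $\Gamma\ge0$.

Fix a compact interval $\Delta\subset(-1,\infty)$. Consider $a\in\operatorname{supp}w$ and a price with $a':=m(\lambda)\in\cU$ and $\delta:=2Q(a-a')/\sigma^2(a')\in\Delta$. The errors below are uniform over these choices. With $\zeta_t:=c_t-u_\lambda(\bm\phi_t)$,
\[
q_{t+1}\ge q_t+\zeta_t-[u_t-u_\lambda]^+,\qquad \E[\zeta_t]=\frac{\sigma^2(a')\delta}{2Q},\qquad \E[\zeta_t^2]=\sigma^2(a')+o(1).
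\]
Define $g$ on $[0,\infty)$ by $g(0)=0$ and $g'(y)=\eta\int_0^{[L_\delta-y]^+}e^{\delta s}ds$, with $\eta>0$ chosen so that $g(L_\delta)=1$. Then $0\le g\le1$, and $g'$ is Lipschitz. Differentiation shows that
\[
g'(y)+\delta g(y)=\delta+\eta[L_\delta-y]^+ .
\]
Integrating this identity against $\rho_\delta$ gives $\rho_\delta(L_\delta)=\delta+\eta(L_\delta-1)$.

Apply \eqref{eq.push} with $V'(q)=g((q+M)/Q)$ for $q\ge-M$. Let $y_t:=(q_t+M)/Q$, so that $\av y\le1+o(1)$. Taylor's formula yields
\[
\av{[u-u_\lambda]^+}\ge\frac{\sigma^2(a')}{2Q}\big(\av{g'(y)+\delta g(y)}-o(1)\big)\ge\frac{\sigma^2(a')}{2Q}\big(\rho_\delta(L_\delta)-o(1)\big).
\]
Subtracting $[a-a']^+$ and integrating over prices, we arrive at
\[
G_Q(a)\ge(1-o(1))\int\frac{\sigma^2(a')}{2Q}\,(k\mathbf 1_\Delta)\Big(\frac{2Q(a-a')}{\sigma^2(a')}\Big)\,\nu(da').
\]
Integrate against $w$, change variables from $a$ to $\delta$, and let $\Delta$ increase to $(-1,\infty)$. By Lemma \ref{lem.k},
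\begin{equation}\label{eq.k0}
\liminf_{Q\to\infty} Q^2\bar G_Q\ge\kappa_0\cS .
\end{equation}

\textbf{Absolutely continuous curvature costs at least $\kappa_1$:} Almost everywhere, the monotone function $F'$ has a derivative $H$, equal to the density of the absolutely continuous part of $\nu$. Fix such a load $a$ with $H>0$, and write $\sigma=\sigma(a)$. Then $\lambda:=F'(a)>0$ and $m(\lambda+\eta)=a+\eta/H+o(\eta)$. Consequently,
\begin{equation}\label{eq.Dexp}
\cD(\lambda+\eta)=F(a)-\eta^2/(2H)+o(\eta^2).
\end{equation}
We claim that $\liminf Q^2G_Q(a)\ge\kappa_1H\sigma^4$. It suffices to consider policies whose gaps tend to zero.

First, such policies cannot change the noise. For $0<\epsilon<\lambda$, the inequalities $R_t(\lambda\pm\epsilon)\ge0$ and concavity of $\cD_t$ give
\[
c_t-u_{\lambda+\epsilon}-R_t(\lambda)/\epsilon\le z_t\le c_t-u_{\lambda-\epsilon}+R_t(\lambda)/\epsilon .
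\]
Now $\av{R(\lambda)}$ is at most the gap, and $m$ is continuous at $\lambda$. Therefore
\begin{equation}\label{eq.noise}
\av{|z-(c-u_\lambda)|}\to0 .
\end{equation}

Next let $g$ be smooth on $[0,\infty)$ and vanish for large arguments. Set $y_t:=q_t/Q$ and $\gamma_t:=\lambda+H\sigma^2g(y_t)/Q$, which is positive for large $Q$. As a function of $q_t$, this price has a Lipschitz antiderivative, whose increments average to zero. Taylor's formula, \eqref{eq.noise}, and the independence of $\mathbf s_t$ and $q_t$ then give
\[
-\av{\gamma z}=\frac{H\sigma^2}{2Q^2}\av{g'(y)z^2}+\cO(Q^{-3})=\frac{H\sigma^4}{2Q^2}\big(\av{g'(y)}+o(1)\big).
\]
Combining this with $R_t(\gamma_t)\ge0$ and \eqref{eq.Dexp},
\begin{equation}\label{eq.ric}
\av\Psi-F(a)\ge\frac{H\sigma^4}{2Q^2}\big(\av{g'(y)-g(y)^2}-o(1)\big).
\end{equation}

Let $\tau:=2\xi/3$ and $g_0(y):=-\tau(\Ai'/\Ai)(\tau y-\xi+\epsilon)$ with $\epsilon>0$. Airy's equation gives $g_0'-g_0^2=\tau^2(\xi-\epsilon-\tau y)$, and $g_0(y)=\cO(\sqrt y)$ at infinity \cite{vallee}. Take $g(y)=\theta(y/n)g_0(y)$, where the smooth cutoff $0\le\theta\le1$ equals one on $[0,1]$ and vanishes beyond $2$. For large $n$, we have $g_0'-g_0^2<0$ wherever $\theta(y/n)<1$. Using $\theta^2\le\theta$, we obtain
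\[
g'-g^2\ge\tau^2(\xi-\epsilon-\tau y)-\cO(n^{-1/2}).
\]
Insert this in \eqref{eq.ric}, and use $\av y\le1$ and $\tau^2(\xi-\tau)=2\kappa_1$. Letting $Q\to\infty$, then $n\to\infty$, and then $\epsilon\to0$ proves the claim. By Fatou's lemma,
\begin{equation}\label{eq.k1}
\liminf_{Q\to\infty} Q^2\bar G_Q\ge\kappa_1\cS_{\rm ac}.
\end{equation}

\textbf{Combining the bounds:} Neither argument used $\int w=1$. The absolutely continuous and singular parts of $\nu$ are mutually singular. Hence $w=w_1+w_2$ with continuous $w_1,w_2\ge0$, where $w_1$ has arbitrarily small integral against the former and $w_2$ against the latter. Applying \eqref{eq.k0} to $w_1$ and \eqref{eq.k1} to $w_2$ gives \eqref{eq.onelow}. \hfill$\square$

\subsection{Proof of the upper bound in Theorem \ref{th.one}}

Call a positive $C^1$ density $\rho$ on $(0,\infty)$ a \emph{profile} if its mean is below one and $\ell:=\rho'/\rho$ satisfies
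\[
\sup_y|\ell(y)-2/y|<\infty,\qquad \limsup_{y\to\infty}\ell(y)<0 .
\]
Let $J(b,z):=[b-z]^+$ for $z>0$, and $J(b,z):=[z-b]^+$ for $z\le0$. Put $\Phi_\rho(z):=\int J(-\ell(y),z)\rho(y)\,dy$. Since $\int\ell\rho=0$, this function is $1$-Lipschitz, and
\begin{equation}\label{eq.Phi}
\Phi_\rho(-\delta)=\int[\delta\rho-\rho']^+dy-[\delta]^+,\qquad \int\Phi_\rho\,dz=\frac12\int\ell^2\rho\,dy .
\end{equation}

\begin{lemma}\label{lem.prof}
For each profile, $\Phi_\rho(z)\le C(1+|z|)^{-3/2}$. Moreover, uniformly over $a$ in a compact subset of $\cU$,
\begin{equation}\label{eq.prof}
G_Q(a)\le\frac{\sigma^2(a)}{2Q}\int_{|a'-a|\le CQ^{-1/10}}\Big[\Phi_\rho(z)+\frac{o(1)}{(1+|z|)^{5/4}}\Big]\nu(da')+\cO(Q^{-9/4})
\end{equation}
where $z:=2Q(a'-a)/\sigma^2(a)$.
\end{lemma}
\begin{proof}
Write $\sigma=\sigma(a)$. Starting from $p_1=0$, let
\[
y_t:=\frac{p_t+Q^{1/10}}Q,\qquad b_t:=-\frac{\sigma^2}{2Q}\ell(y_t),\qquad p_{t+1}:=[p_t+c_t-u^{(a+b_t)}]^+
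\]
and apply in slot $t$ the rule of Appendix C for load $a+b_t$. Then $q_t\le p_t$ and $|b_t|\le CQ^{-1/10}$. Before projection, the increment of $p_t$ is bounded by $2M$. Its conditional mean is $-b_t$, and its conditional second moment is $\sigma^2+o(1)$, uniformly.

\emph{Moments.} Projection can only decrease $y^{-1/2}$, and it does not affect $([y-1]^+)^3$. By Taylor's formula, the conditional drifts of these two functions, divided by $\sigma^2/(2Q^2)$, are at most
\[
-\tfrac12y^{-3/2}\ell(y)+\big(\tfrac34+o(1)\big)y^{-5/2}\le-\tfrac15y^{-5/2}+Cy^{-3/2}
\]
and
\[
3([y-1]^+)^2\ell(y)+C(1+y)\le C'-y^2/C'
\]
respectively. Both functions are nonnegative, so their average drifts are nonnegative. Hence
\begin{equation}\label{eq.tight}
\av{y^{-5/2}}+\av{y^2}=\cO(1).
\end{equation}
The quantity $\av b$ equals the average amount added by the projection. By \eqref{eq.tight}, $0\le\av b\le2M\av{\mathbf 1\{p<2M\}}=\cO(Q^{-9/4})$.

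\emph{Limit law.} By \eqref{eq.tight}, the long-run laws of $y_t$ are tight in $(0,\infty)$. Let $\varpi$ be a weak limit along any sequence of budgets $Q\to\infty$, loads and ultrafilters. For $g\in C_c^\infty(0,\infty)$, an antiderivative of $g$ has zero average drift, which gives $\int(g'+\ell g)\,d\varpi=0$. This identity extends to $g\in C_c^1$. Since $g'+\ell g=(g\rho)'/\rho$, the measure $\varpi/\rho$ has zero derivative, so $\varpi$ has density $\rho$.

By \eqref{eq.tight}, $y$ and $\ell(y)$ are uniformly integrable. Thus $\av y<1$ for large $Q$, and the budget is met. Also $\av{J(-\ell(y),z)}\to\Phi_\rho(z)$. These functions of $z$ are $1$-Lipschitz on each half-line. They are bounded by $C(1+|z|)^{-3/2}$, because $J(b,z)\le\min\{|b|,|b|^{5/2}|z|^{-3/2}\}$. So they differ from $\Phi_\rho(z)$ by at most $o(1)(1+|z|)^{-5/4}$, uniformly in $z$ and $a$.

\emph{Cost.} The average cost is $\av{F(a+b)}$. With $F'$ the right derivative,
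\[
F(a+b)=F(a)+F'(a)b+\int J(b,a'-a)\,\nu(da').
\]
Averaging this identity, and using the homogeneity of $J$, gives \eqref{eq.prof}.
\end{proof}

\textbf{One profile for all loads:} Multiply \eqref{eq.prof} by $Q^2w(a)$ and integrate, substituting $a=a'-s/Q$. By dominated convergence and \eqref{eq.Phi}, the right side tends to
\begin{equation}\label{eq.fisher}
\frac14\int\Phi_\rho\,dz\int w\sigma^4d\nu=\frac{\cS}8\int\ell^2\rho\,dy .
\end{equation}
Let $\psi(y)\propto\Ai(y-\xi)$ have unit $L^2$ norm on $(0,\infty)$. Multiply $\psi''=(y-\xi)\psi$ by $\psi$, and separately by $y\psi'$, and integrate. The two resulting identities give $\int y\psi^2=2\xi/3=\tau$ and $\int\psi'^2=\xi/3$. So $\rho(y)=\tau\psi(\tau y)^2$ has mean one and $\int\ell^2\rho=4\tau^2\xi/3=8\kappa_1$.

Increase $\tau$ slightly, replace $\ell$ by $\max\{\ell,-n\}$ with $n$ large, and renormalize. For any $\epsilon>0$, this produces a profile $\rho_*$ with $\int\ell^2\rho_*\le8(\kappa_1+\epsilon)$. Thus $\limsup Q^2\bar G_Q\le\kappa_1\cS$.

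\textbf{Better profiles near an atom:} We show that
\begin{equation}\label{eq.infk}
\inf_\rho\Phi_\rho(-\delta)\le k(\delta)\qquad\text{for every }\delta .
\end{equation}
Fix $0<L'<L_\delta$, and take $\rho\propto e^{\delta y}\theta(y)$. Here the $C^1$ function $\theta$ is a multiple of $y^2$ near zero, increases to one on $[0,1/n]$, and equals one up to $L'$. It then decreases, at exponential rate $n$ beyond $L'+1/n$. For large $n$ this is a profile. As $n\to\infty$,
\[
\int[\delta\rho-\rho']^+dy=\frac{\int e^{\delta y}[-\theta']^+dy}{\int e^{\delta y}\theta\,dy}\longrightarrow\frac{e^{\delta L'}}{\int_0^{L'}e^{\delta y}dy}.
\]
Letting $L'\uparrow L_\delta$ proves \eqref{eq.infk}.

Let $a_0$ be an atom of $\nu$, and consider the window $a=a_0+\sigma^2(a_0)\delta/(2Q)$, $|\delta|\le B$. The $\nu$-measure of a shrinking punctured neighborhood of $a_0$ tends to zero. For each profile, \eqref{eq.prof} therefore gives, uniformly on the window,
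\[
Q\,G_Q(a)\le\tfrac12\sigma^2(a_0)\,\nu(\{a_0\})\,\Phi_\rho(-\delta)+o(1).
\]
All $\Phi_\rho$ are $1$-Lipschitz, so finitely many profiles approximate the infimum in \eqref{eq.infk} uniformly on $[-B,B]$. By Lemma \ref{lem.k}, the window contributes at most $\kappa_0w(a_0)\sigma^4(a_0)\nu(\{a_0\})+o(1)$ to $Q^2\bar G_Q$.

\textbf{Combining the bounds:} Use such windows around finitely many atoms, and use $\rho_*$ at all other loads. Repeat the computation leading to \eqref{eq.fisher} on the complement of the windows. A selected atom now enters with the coefficient $\frac14\int_{|z|\ge B}\Phi_{\rho_*}dz$, and the rest of $\nu$ with a coefficient at most $\kappa_1+\epsilon$. Let $B\to\infty$, then let the selected atoms exhaust the atomic part, and finally let $\epsilon\to0$. This gives \eqref{eq.oneup}. \hfill$\square$

\end{document}
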